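# The Cost of Sign-Preserving Compensation in Kernelized Online Imbalanced Learning with Fixed Budgets

Claude

*Autonomous unpublished manuscript*

The KOIL algorithm of Hu et al. (2015) stores $N$ support vectors per class. It evicts them by FIFO or by reservoir sampling (RS), and its policies FIFO++ and RS++ hand an evicted weight to the nearest survivor. The regret bound of that paper charges this compensation a term linear in the number of trials $T$. It leaves open whether the term is necessary, how it depends on $N$, and whether a better transfer removes it.

We answer these questions for all rules that redistribute the weights of a class linearly, preserve their sign and their sum, and see the data only through the Gram matrix of that class's buffer. We use the Gaussian kernel, a constant learning rate $\eta$, initially full buffers, and independent samples from smooth closed $d$-dimensional manifolds with densities bounded below. The best worst-case regret over all such rules and all $\eta$ is as follows, up to logarithmic factors.

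| Policy | Best regret | Extra condition for the upper bound | Stream for the lower bound |
|---|---|---|---|
| FIFO | $\sqrt T+TN^{-2(d+2)/(3d)}$ | no hubs, Assumption (B) | one fixed i.i.d. law, $k=1$ neighbor |
| RS, $T\ge N$ | $\sqrt T+TN^{-4/d}$ | none | positives occur only in the initial buffer, any $k$ |

In particular, FIFO++ and every rule of its kind need $N=\Omega(T^{3d/(4d+8)})$ to guarantee $O(\sqrt T)$ regret. At the usual rate $\eta=T^{-1/2}$, they all suffer linear regret on our i.i.d. example whenever $N\le T^{d/(2d+4)}$. The reason is that, on a sphere, a weight forgets its position within $O(N^{1+2/d})$ arrivals under every such rule.

For general budgeted kernel learning with convex losses, the worst-case regret is of order $\max\{\sqrt T,T/\sqrt N\}$ (Li and Liao 2022). The constructions of Dekel, Shalev-Shwartz, and Singer (2008) and Li and Liao (2024) use more orthogonal examples than the budget can hold. They do not apply to a Gaussian kernel on a fixed bounded set, where polylogarithmically many features suffice for online regression (Jézéquel, Gaillard, and Rudi 2019). Analyses of pairwise buffers (Zhao et al. 2011; Kar et al. 2013) concern the sampling of pairs rather than the transfer of weights. To our knowledge, no lower bound for compensation was known.

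Our obstruction resembles the order barriers for positive linear schemes (Godunov 1959; Korovkin 1960). The exponent $2/d$ for a single transfer is the classical one from polytope approximation (Dudley 1974). The new step is to show that this loss accumulates over FIFO windows for every rule, and to find its effect on regret.

The section **Main Theoretical Results** contains all statements and proofs. The section **Pseudocodes** lists the two rules that attain the upper bounds.

# Main Theoretical Results

We begin with the model. Lemmas 1 and 2 control the cost of a transfer, Lemma 3 shows that weights forget their position, and Lemma 4 bounds the randomness of a buffer. Theorem 1 then gives the upper bounds, and Theorems 2 and 3 give the lower bounds.

## Assumptions and Notation

Let $\kappa(x,x')=e^{-|x-x'|^2/2}$, with RKHS $\mathcal H$ and feature map $\phi(x)=\kappa(x,\cdot)$. The map $\phi$ is smooth and 1-Lipschitz, and $\|\phi(x)\|=1$. For every polynomial $q$, the function $q(x)e^{-|x|^2/2}$ belongs to $\mathcal H$.

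The labels $y_t\in\{-1,+1\}$ are chosen in advance, possibly at random. Given the labels, the instances $x_t\sim P_{y_t}$ are independent. Each buffer starts with $N$ further independent samples of its class, all of weight zero.

Let $\mathcal N_t$ be the $k\le N$ points of the opposite buffer nearest to $x_t$, with ties broken uniformly at random. The loss and the regret are those of Hu et al. (2015):

$$\hat{\mathcal L}_t(f)=\tfrac12\|f\|^2+C\sum_{x\in\mathcal N_t}\big[1-y_t(f(x_t)-f(x))\big]_+,\qquad R_T=\sum_{t=1}^T\hat{\mathcal L}_t(f_t)-\min_{f\in\mathcal H}\sum_{t=1}^T\hat{\mathcal L}_t(f).$$

Each stored point has a nonnegative *mass*, and its coefficient in $f_t$ is its label times its mass. With $\eta\in(0,1/2]$, trial $t$ has three steps.

1. All masses are multiplied by $1-\eta$. For each $x\in\mathcal N_t$ whose hinge loss at $f_t$ is positive, a *deposit* of mass $\eta C$ is put on $x$ and another on $x_t$.
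2. One of the $N+1$ points of class $y_t$ is selected for removal. FIFO selects the oldest. At the $n$-th arrival of the class, RS selects a uniformly random old point with probability $N/(N+n)$, and selects $x_t$ otherwise.
3. The masses of class $y_t$ are moved to the $N$ survivors by a compensation rule.

**Definition.** A *compensation rule* multiplies the row vector of masses by an $(N+1)\times N$ nonnegative matrix with unit row sums. The matrix is any measurable function of the class, the count $n$, the index of the removed point, the Gram matrix of the $N+1$ points in order of arrival, and a random seed independent of the data.

A rule may move every mass in the buffer, and it may be tuned to $N$, $T$, $\eta$ and the distributions. FIFO++ and RS++, as given in the pseudocode of Hu et al. (2015), are examples.

Let $V_t\subseteq\mathcal N_t$ be the neighbors that receive a deposit, and let $e_t$ be the change of the decision function in step 3. Then $f_1=0$ and

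$$f_{t+1}=(1-\eta)f_t+\eta h_t+e_t,\qquad h_t=Cy_t\sum_{x\in V_t}(\phi(x_t)-\phi(x)).\tag{1}$$

Put $G=Ck$. Each class has total mass at most $G$, so $\|f_t\|,\|h_t\|,\|e_t\|\le2G$.

The upper bounds use the following assumptions.

**(A)** Each $P_y$ is a point mass, or has a density bounded away from zero on a compact smooth submanifold without boundary, of dimension at most $d$.

**(B)** For each $y$, draw $X_1,\dots,X_N$ independently from $P_y$. Let $p_1$ be the conditional probability that $X_1$ is among the $k$ of them nearest to a fresh sample from $P_{-y}$. Then $\mathbb Ep_1^2\le\Lambda(k/N)^2$.

Since $\mathbb Ep_1^2\le\mathbb Ep_1=k/N$, Assumption (B) always holds with $\Lambda=10$ for the choice $k=N/10$ favored in the experiments of Hu et al. (2015).

Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d\ge1$, $G$, $\Lambda$, the class distributions and the class prior. They do not otherwise depend on $N$, $T$, $\eta$, $k$ or the rule. We assume that $T\ge4$ and that $N$ exceeds a constant of this kind. Finally, set

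$$\tau=N^{1+2/d},\qquad\omega_{s,t}=\eta(1-\eta)^{t-1-s}\quad(1\le s<t).$$

We will use $\sum_{s}\omega_{s,t}=1-(1-\eta)^{t-1}$ and $\sum_t\omega_{s,t}\le1$.

## Proof of Lemma 1

Strong convexity makes the cost of a transfer quadratic in its error. The argument is the standard one for perturbed gradient descent.

**Lemma 1.** *For every stream and every rule,*

$$R_T\le\frac{2G^2}{\eta}+16G^2\eta T+\frac1{\eta^2}\sum_{t=1}^T\|e_t\|^2.$$

*Proof.* The minimizer $f^*$ in hindsight has $\|f^*\|\le2G$ by its optimality condition. Put $\delta_t=f_t-f^*$. The vector $g_t=f_t-h_t$ is a subgradient of $\hat{\mathcal L}_t$ at $f_t$, and $\|g_t\|\le4G$. Hence

$$\begin{aligned}
\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(f^*)&\le\langle g_t,\delta_t\rangle-\tfrac12\|\delta_t\|^2\\
&=\frac{\|\delta_t\|^2-\|\delta_{t+1}\|^2}{2\eta}+\frac{\|\eta g_t-e_t\|^2}{2\eta}+\frac{\langle e_t,\delta_t\rangle}{\eta}-\tfrac12\|\delta_t\|^2\\
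&\le\frac{\|\delta_t\|^2-\|\delta_{t+1}\|^2}{2\eta}+\eta\|g_t\|^2+\Big(\frac1\eta+\frac1{2\eta^2}\Big)\|e_t\|^2.
\end{aligned}$$

The three lines use strong convexity, Eq. (1) and Young's inequality, respectively. Sum over $t$ and use $\eta\le1/2$. □

## Proof of Lemma 2

Next we bound the error of splitting a mass among several points.

**Lemma 2.** *Assume (A), and let $S$ consist of at least $N/3$ independent samples from $P_y$. There is a constant $K$ such that, with probability at least $1-N^{-6}$, every $x$ in the support of $P_y$ satisfies*

$$\operatorname{dist}(\phi(x),\operatorname{conv}\phi(S))\le\epsilon:=K(\log N/N)^{2/d}.$$

*Proof.* The case of a point mass is trivial. Otherwise, cover the manifold $M$ by $O(r^{-d})$ geodesic balls of radius $r/2$, each of probability $\gtrsim r^d$. Take $r$ to be a large constant times $(\log N/N)^{1/d}$. By a union bound, $S$ meets every ball with probability at least $1-N^{-6}$.

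Let $\|g\|\le1$. The second derivatives of $g$ along unit-speed geodesics are bounded by a constant, and the gradient of $g|_M$ vanishes at its maximizer. That maximizer is within distance $r$ of $S$, so $\max_Mg-\max_Sg\lesssim r^2$. The claim follows from the duality

$$\operatorname{dist}(\phi(x),\operatorname{conv}\phi(S))=\sup_{\|g\|\le1}\big(g(x)-\max_Sg\big).\qquad\square$$

## Proof of Lemma 3

We now prove the key estimate for the lower bounds. Let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. Write $B(v,r)$ for a geodesic ball, so that $\sigma(B(v,r))\asymp r^d$ for $r\le\pi$. For independent uniform points $\theta_1,\dots,\theta_N$ and any unit vector $v$, define

$$\lambda_N=\mathbb E\max_j\langle\theta_j,v\rangle.\qquad\text{Then}\quad1-\lambda_N=\tfrac12\mathbb E\min_j|\theta_j-v|^2\asymp N^{-2/d}.\tag{2}$$

Consider a class that is uniform on a $d$-sphere, which we identify with $\mathbb S^d$. Let $W=(\theta_1,\dots,\theta_N)$ be its FIFO buffer after any fixed number of arrivals. Put a unit mass on $\theta_j$ and apply the matrices of the next $m$ arrivals of the class. Let $u_j^m\in\mathbb R^{d+1}$ be the barycenter of the result.

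**Lemma 3.** *There is a constant $c>0$ such that the following hold for every rule and every value of its seed, with $w=1-cN^{-2/d}$.*

*(a) For every $j$, $\ |\mathbb E[u_j^m\mid W]|\le w^{\lfloor m/N\rfloor}$.*

*(b) Let $v\sim\sigma$ be independent of the stream, and let $\theta_J$ be the point of $W$ nearest to $v$. Then*

$$D:=\lambda_N-\mathbb E\langle u_J^m,v\rangle\ge c\min\{1,m/\tau\}.$$

*Proof.* (a) Any vectors $z_1,\dots,z_N$ of norm at most $b$ satisfy

$$\int\max_i\langle z_i,v\rangle\,d\sigma(v)\le wb.\tag{3}$$

Indeed, let $r$ be a small constant times $N^{-1/d}$. The balls of radius $r$ around the directions of the $z_i$ cover at most half of the sphere. Outside these balls, the integrand is at most $b\cos r$.

We induct on $\lfloor m/N\rfloor$, simultaneously for all starting times. The case $m<N$ is trivial. For $m\ge N$, let $W'$ be the buffer after $N$ arrivals, which is independent of $W$. Let $U_i(W')$ be the expected final barycenter, given $W'$, of a unit mass started at its $i$-th point. By induction, $|U_i|\le w^{\lfloor m/N\rfloor-1}$.

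After $N$ arrivals, our unit mass is some probability vector on $W'$. Thus, for every unit vector $v$,

$$\langle\mathbb E[u_j^m\mid W],v\rangle\le\mathbb E\max_i\langle U_i(W'),v\rangle.\tag{4}$$

An orthogonal map $O$ changes neither the Gram matrices nor the law of future arrivals, so $U_i(OW')=OU_i(W')$. Moreover, $OW'$ has the same law as $W'$. The right side of Eq. (4) therefore does not depend on $v$. We may average it over $v\sim\sigma$, and Eq. (3) bounds the average by $w^{\lfloor m/N\rfloor}$. Taking the supremum over $v$ on the left proves (a).

(b) Now let $W'$ be the buffer after $m$ arrivals, and let $\mathcal C_j$ be the Voronoi cell of $\theta_j$ in $W$. Since $W'$ also consists of $N$ independent uniform points,

$$D=\sum_{j=1}^N\mathbb E\int_{\mathcal C_j}\Big(\max_{z\in W'}\langle z,v\rangle-\langle u_j^m,v\rangle\Big)d\sigma(v).\tag{5}$$

All integrands are nonnegative, because $u_j^m\in\operatorname{conv}W'$.

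Fix one of the $\min\{m,N\}$ points $\theta_j$ that have been removed. Put $r=N^{-1/d}$, and choose a unit-speed geodesic $\gamma$ with $\gamma(0)=\theta_j$. Consider the event that $B(\theta_j,20r)$ contains exactly two other points of $W\cup W'$, namely points $z_\pm\in W'\cap B(\gamma(\pm7r),r)$. Its probability is at least

$$N(N-1)\,\sigma(B(\theta_j,r))^2\,\big(1-\sigma(B(\theta_j,20r))\big)^{2N}\gtrsim1.$$

On this event, take $v\in B(\gamma(\pm2r),r/2)$. Its distance to $\theta_j$ is at most $2.5r$, its distance to $z_\pm$ lies in $[3.5r,6.5r]$, and its distance to every other point of $W\cup W'$ is at least $7.5r$. Hence $v\in\mathcal C_j$, and every $z\in W'\setminus\{z_\pm\}$ satisfies

$$\langle z_\pm,v\rangle-\langle z,v\rangle\ge\cos(6.5r)-\cos(7.5r)\gtrsim r^2.$$

The $j$-th integral in Eq. (5) is affine in $u_j^m$, so it is minimized over $\operatorname{conv}W'$ at some $z\in W'$. This $z$ differs from $z_+$ or from $z_-$. The integral is therefore $\gtrsim r^{d+2}=1/\tau$, and summing over the removed points gives

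$$D\gtrsim\min\{m,N\}/\tau.\tag{6}$$

This proves (b) for $m\le N$. For $m>N$,

$$\min\{1,m/\tau\}\lesssim1-w^{\lfloor m/N\rfloor}\le D+(1-\lambda_N)\lesssim D.$$

Here the second inequality follows from (a), and the third from Eqs. (2) and (6). □

## Proof of Lemma 4

A learner can exploit the particular points in its buffers, whereas a comparator fixed in advance cannot. The next lemma will show that this advantage is small.

**Lemma 4.** *Let $P$ and $Q$ have densities in $[1/2,3/2]$ with respect to $\sigma$. Let $\theta_1,\dots,\theta_N\sim P$ be independent, with Voronoi cells $\mathcal C_j$. Let $\psi:\mathbb S^d\to\mathcal H$ be 1-Lipschitz, and put $\Xi=\sum_jQ(\mathcal C_j)\psi(\theta_j)$. Then*

$$\mathbb E\,Q(\mathcal C_1)^2\lesssim N^{-2},\qquad\mathbb E\|\Xi-\mathbb E\Xi\|^2\lesssim1/\tau.$$

*Proof.* Let $R(v)$ be the geodesic distance from $v$ to $\{\theta_2,\dots,\theta_N\}$. Since $\Pr(R(v)>r)\le e^{-cNr^d}$, we have $\mathbb ER(v)^b\lesssim N^{-b/d}$ for each fixed $b>0$.

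For $a\in\{0,1\}$, put $I_a=\int_{\mathcal C_1}R^a\,dQ$. Write $I_a^2$ as a double integral over $v,v'\in\mathcal C_1$. At the cost of a factor 2, restrict it to $R(v')\le R(v)$. Then $\theta_1\in B(v,R(v))$ and $v'\in B(v,2R(v))$. Integrating first over $\theta_1$ and $v'$ gives

$$\mathbb EI_a^2\lesssim\int\mathbb ER(v)^{2a+2d}\,dQ(v)\lesssim N^{-2-2a/d}.$$

The case $a=0$ is the first claim. Deleting $\theta_1$ changes $\Xi$ by at most $2I_1$ in norm. The Efron–Stein inequality (Efron and Stein 1981), summed over an orthonormal basis of $\mathcal H$, now gives $\mathbb E\|\Xi-\mathbb E\Xi\|^2\le4N\,\mathbb EI_1^2\lesssim1/\tau$. □

## Proof of Theorem 1

To *split* a mass at $x$ over a set $S$ means to distribute it according to the coefficients of the point of $\operatorname{conv}\phi(S)$ nearest to $\phi(x)$. These coefficients solve a convex quadratic program in the Gram matrix. If there are several solutions, we take the one of least Euclidean norm.

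**Draining rule (FIFO).** Let $L=\lfloor N/3\rfloor$, and rank the $N+1$ points from oldest (rank 1) to newest. Each point of rank $\ell\le L$ splits a fraction $1/\ell$ of its mass over the points of rank greater than $2L$.

**Splitting rule (RS).** The mass of the removed point is split over all survivors.

**Theorem 1.** *Assume (A), and let the label sequence be arbitrary.*

*(a) If (B) holds, FIFO with the draining rule satisfies*

$$\mathbb ER_T\lesssim\frac1\eta+\eta T+\frac{T\log^6N}{(\eta\tau)^2}.$$

*For $\eta=\max\{T^{-1/2},\tau^{-2/3}\}$, this is $O(\sqrt T+TN^{-2(d+2)/(3d)}\log^6N)$.*

*(b) RS with the splitting rule and $\eta=T^{-1/2}$ satisfies*

$$\mathbb ER_T\lesssim\sqrt T+T(\log N/N)^{4/d}\log T.$$

*Proof.* We condition on the labels.

(a) Let $\Phi_t$ be the total mass moved at trial $t$. By Lemma 2,

$$\mathbb E\|e_t\|^2\le\epsilon^2\,\mathbb E\Phi_t^2+4G^2N^{-6}.\tag{7}$$

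To bound $\Phi_t$, fix the data and follow each deposit as a random particle whose transition matrices are those of the rule. A particle on a point of rank $\ell\le L$ leaves at a uniformly random one of that point's $\ell$ remaining arrivals.

Each move takes the particle to a point more than $L$ places younger. It therefore visits at most one of any $L$ consecutive points. Consequently, at a given arrival, it makes a move other than its first with probability at most $1/L$.

Its first move also has probability at most $1/L$ at a given arrival, unless it was deposited on the $\ell$-th oldest stored point with $\ell<L$. In that case, the probability at the $m$-th subsequent arrival of its class is $\mathbb I[m\le\ell]/\ell$.

Let $\xi_{s,\ell}$ indicate that the $\ell$-th oldest point of the opposite buffer belongs to $\mathcal N_s$. Let $m(s,t)$ count the arrivals of class $y_t$ in $(s,t]$. Summing over deposits gives

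$$\Phi_t\le\frac{2G}L+C\sum_{s<t:\,y_s\ne y_t}\omega_{s,t}Z_{s,t},\qquad Z_{s,t}=\sum_{\ell=m(s,t)}^N\frac{\xi_{s,\ell}}\ell.\tag{8}$$

Let $\bar Z_{s,t}$ be the conditional expectation of $Z_{s,t}$ given the history before trial $s$. By (B) and Minkowski's inequality, $(\mathbb E\bar Z_{s,t}^2)^{1/2}\lesssim(k/N)\log N$. The terms $\bar Z_{s,t}$ thus contribute $O(\log N/N)$ to the $L^2$ norm of the right side of Eq. (8).

The variables $Z_{s,t}-\bar Z_{s,t}$ are martingale differences in $s$. Since $\sum_\ell\xi_{s,\ell}=k$ and $\mathbb E\xi_{s,\ell}=k/N$, the Cauchy–Schwarz inequality gives

$$\mathbb EZ_{s,t}^2\le\frac{k^2}N\sum_{\ell=m(s,t)}^N\frac1{\ell^2}\le\frac{2k^2}{N}\cdot\frac{\mathbb I[m(s,t)\le N]}{m(s,t)}.$$

For fixed $s$, each value of $m(s,t)$ occurs for at most one $t$ with $y_t\ne y_s$. Using $\omega_{s,t}\le\eta$, we obtain

$$\sum_t\mathbb E\Phi_t^2\lesssim\frac{T\log^2N}{N^2}+\frac{\eta^2T\log N}N.$$

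Together with Eq. (7) and $N^{-6}\le\tau^{-2}$, this yields

$$\frac1{\eta^2}\sum_t\mathbb E\|e_t\|^2\lesssim\frac{T\log^6N}{(\eta\tau)^2}+\frac T\tau.$$

Considering the cases $\eta\ge\tau^{-2/3}$ and $\eta<\tau^{-2/3}$ shows that

$$\eta+\min\{1,(\eta\tau)^{-2}\}\ge\tau^{-2/3}.\tag{9}$$

So the term $T/\tau$ is absorbed, and Lemma 1 proves (a).

(b) Given the reservoir's random choices, the survivors are $N$ independent samples, so Lemma 2 applies. A rejected new point has mass at most $\eta G$. A uniformly chosen old point has mean squared mass at most $G^2/N$. Since $N^{-6}\lesssim\epsilon^2/N$, at the $n$-th arrival of a class we have

$$\mathbb E\|e_t\|^2\lesssim\epsilon^2\Big(\eta^2+\frac1{N+n}\Big).$$

The sum over all trials is $O(\epsilon^2(\eta^2T+\log T))$, and Lemma 1 proves (b). □

## Proof of Theorem 2

A single distribution forces all three terms of Theorem 1(a).

**Stream I.** The labels are i.i.d. with $\Pr(y_t=+1)=\beta$, for any fixed $\beta\in(0,1/2]$. The instances are $x_t=(\theta_t,y_t)\in\mathbb S^d\times\{-1,+1\}$. For negatives, $\theta_t\sim\sigma$. For positives, $\theta_t$ has density $1+\theta^{(1)}/2$ with respect to $\sigma$, where $\theta^{(i)}$ denotes the $i$-th coordinate. We take $k=1$ and any fixed $C\in(0,1/4)$.

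This stream satisfies (A), and it satisfies (B) by Lemma 4.

**Theorem 2.** *On Stream I, FIFO with any compensation rule and any $\eta\in(0,1/2]$ satisfies*

$$\mathbb ER_T\gtrsim\min\Big\{T,\ \frac1\eta+\eta T+\frac T{(\eta\tau)^2}\Big\}\gtrsim\sqrt T+TN^{-2(d+2)/(3d)}.\tag{10}$$

*Proof.* Every hinge loss is positive on the ball $\|f\|\le2C$. On this ball,

$$\hat{\mathcal L}_t(f)=\tfrac12\|f\|^2+C-\langle f,h_t\rangle.$$

The ball contains every $f_t$, and it contains $\mu=\mathbb Eh_t$, which does not depend on $t$. Put $\zeta_t=\mathbb E[h_t\mid\text{history before }t]-\mu$. Lemma 4, applied to both buffers, gives $\mathbb E\|\zeta_t\|^2\lesssim1/\tau$. Hence

$$\mathbb E\big[\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(\mu)\big]=\mathbb E\big[\tfrac12\|f_t-\mu\|^2-\langle f_t-\mu,\zeta_t\rangle\big]\ge\tfrac14\mathbb E\|f_t-\mu\|^2-O(1/\tau).\tag{11}$$

We claim that

$$\mathbb E\|f_t-\mu\|^2\gtrsim(1-\eta)^{2(t-1)}+\min\{1,(\eta\tau)^{-2}\}+\eta.\tag{12}$$

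By Eq. (9), this absorbs the $O(1/\tau)$ in Eq. (11) for large $N$. Summing over $t$ then gives the first inequality of Eq. (10). The second follows from Eq. (9) and $1/\eta+\eta T\ge2\sqrt T$. It remains to bound the left side of Eq. (12) by each of the three terms.

All instances have the same norm, so every polynomial agrees on the support with an element of $\mathcal H$. Consequently, the total positive mass is a bounded linear functional of the decision function. So is each coordinate of the negative first moment $\mathsf m(f)=\sum_j a_j\theta_j$, where $a_j$ are the masses of the negative points.

*Initial error.* The positive mass equals $C(1-(1-\eta)^{t-1})$ at $f_t$ and $C$ at $\mu$. This gives the first term.

*Bias.* Every trial makes exactly one deposit on the negative class. Let $u_{s,t}$ be the barycenter, at the start of trial $t$, of the one made at trial $s$. Then

$$\mathsf m(f_t)=C\sum_{s<t}\omega_{s,t}u_{s,t}.$$

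Condition on the labels. If $y_s=-1$, then $u_{s,t}$ has mean zero by orthogonal invariance of the negative stream. If $y_s=+1$, the same invariance gives $\mathbb E[u_{s,t}\mid\theta_s]=\lambda_{s,t}\theta_s$ for a scalar $\lambda_{s,t}\in[-1,1]$ determined by the labels. Lemma 3(b) says that

$$\lambda_{s,t}\le\lambda_N-c\min\{1,m/\tau\},$$

where $m$ counts the negative arrivals strictly between $s$ and $t$.

Now average over the labels, and define

$$\bar\lambda_t=\frac1\beta\,\mathbb E\sum_{s<t:\,y_s=+1}\omega_{s,t}\lambda_{s,t}.$$

A positive instance has $\mathbb E\theta^{(1)}=1/(2d+2)$. Therefore

$$\mathsf m^{(1)}(\mu)-\mathbb E\,\mathsf m^{(1)}(f_t)=\frac{C\beta}{2d+2}(\lambda_N-\bar\lambda_t).\tag{13}$$

For $a=t-1-s\ge1$, the count $m$ is binomial with parameters $a$ and $1-\beta$, and is independent of $y_s$. Also $\min\{1,m/\tau\}\ge(m/a)\min\{1,a/\tau\}$. Taking $N$ large enough that $\lambda_N\ge3/4$, we get

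$$\begin{aligned}
\lambda_N-\bar\lambda_t&\ge\lambda_N(1-\eta)^{t-1}+\frac c2\sum_{a=0}^{t-2}\eta(1-\eta)^a\min\{1,a/\tau\}\\
&\gtrsim\sum_{a=0}^\infty\eta(1-\eta)^a\min\{1,a/\tau\}\ \ge\ \tfrac18\min\{1,(\eta\tau)^{-1}\}.
\end{aligned}$$

The second inequality holds because the ages $a\ge t-1$ have total weight $(1-\eta)^{t-1}$. The third holds because the ages $a\ge1/\eta$ have total weight at least $1/8$. With Eq. (13), this gives the second term of Eq. (12).

*Variance.* If $\bar\lambda_t\le1/2$, Eq. (13) already gives $\mathbb E\|f_t-\mu\|^2\gtrsim1$. So suppose that $\bar\lambda_t>1/2$.

Given the labels, the positive instances are independent, and a positive $\theta_s$ affects $\mathsf m(f_t)$ only through $u_{s,t}$. The centered conditional expectations of $\mathsf m^{(2)}(f_t)$ given the individual $\theta_s$ are orthogonal projections onto mutually orthogonal subspaces of $L^2$. Since $\theta_s^{(2)}$ has variance $1/(d+1)$,

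$$\operatorname{Var}\mathsf m^{(2)}(f_t)\ge\frac{C^2}{d+1}\,\mathbb E\sum_{s<t:\,y_s=+1}\omega_{s,t}^2\lambda_{s,t}^2.$$

The ages $a\ge2/\eta$ contribute at most $e^{-2}$ to $\bar\lambda_t$. The remaining ages number at most $3/\eta$ and contribute at least $1/3$. By the Cauchy–Schwarz inequality, the last expectation is at least $(\beta/3)^2\eta/3$. This gives the third term of Eq. (12). □

## Proof of Theorem 3

Our second example covers RS and every value of $k$.

**Stream II.** All positives equal $p=(1,0,\dots,0)\in\mathbb R^{d+1}$, and they occur only in the initial buffer. Every trial brings a negative $x_t=\rho\theta_t$, with $\rho=1/10$ and $\theta_t\sim\sigma$. We take any $k\le N$ and $C=10/k$, so that $G=10$.

This stream satisfies (A), and it satisfies (B) with $\Lambda=N/k$.

**Theorem 3.** *On Stream II, the following hold for every compensation rule and every $\eta\in(0,1/2]$.*

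*(a) With RS and $T\ge N$, we have $\mathbb ER_T\gtrsim\sqrt T+TN^{-4/d}$.*

*(b) With FIFO, Eq. (10) holds provided that $\eta\le1/N$ or $d\le4$.*

*Proof.* Put $\psi(\theta)=\phi(p)-\phi(\rho\theta)$. Given the history, the expected loss is

$$F(f)=\tfrac12\|f\|^2+G\,\mathbb E[1-\langle f,\psi(\theta)\rangle]_+.$$

*The minimizer.* Let $f^\circ$ minimize $F$, and put $b(\theta)=\langle f^\circ,\psi(\theta)\rangle$. Optimality gives $f^\circ=G\,\mathbb E[a^\circ\psi]$, where $a^\circ(\theta)\in[0,1]$ equals 1 if $b(\theta)<1$ and 0 if $b(\theta)>1$. Let $q=\mathbb Ea^\circ$.

We have $\kappa(p,\rho\theta)\in[0.54,0.67]$, so $\|\mathbb E\psi\|\ge\langle\mathbb E\psi,\phi(p)\rangle\ge0.33$. Also $q>0$, since $q=0$ would give $b\equiv0$ and hence $a^\circ\equiv1$.

By uniqueness, $f^\circ$ is invariant under the orthogonal maps that fix $p$. In terms of the angle $\vartheta$ between $\theta$ and $p$, we may thus write

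$$f^\circ(\rho\theta)=Gq\,\kappa(p,\rho\theta)-H(\vartheta),\qquad H=G\int a^\circ(\theta')e^{\rho^2(\langle\theta,\theta'\rangle-1)}d\sigma(\theta').$$

Symmetry gives $H'(0)=H'(\pi)=0$, and differentiation gives $|H''|\le2\rho^2Gq$. Hence $|H'|\le\pi\rho^2Gq\sin\vartheta$, and

$$\frac{db}{d\vartheta}\ge Gq\rho\,(0.54-\pi\rho)\sin\vartheta>0\qquad(0<\vartheta<\pi).$$

If $b\ge1$ everywhere, then $q=0$, which we have excluded. If $b\le1$ everywhere, then $a^\circ=1$ almost everywhere, so $\mathbb Eb=10\|\mathbb E\psi\|^2>1$, a contradiction.

Therefore $b$ crosses 1 at one interior angle, with positive derivative, and $a^\circ$ is the indicator of a proper cap around $p$. It follows that

$$0<q<1,\qquad\chi:=\mathbb E[a^\circ\theta^{(1)}]>0,\qquad\sigma\{|b-1|\le\delta\}\lesssim\delta\quad(\delta>0).\tag{14}$$

*Reduction.* Put $\Delta_t=\mathbb E\|f_t-f^\circ\|$ and $\Gamma_t=\Delta_t+\sum_{s<t}\omega_{s,t}\Delta_s$. Strong convexity of $F$ and Jensen's inequality give

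$$\mathbb ER_T\ge\tfrac12\sum_{t\le T}\Delta_t^2\ge\tfrac18\sum_{t\le T}\Gamma_t^2.\tag{15}$$

Let $a_s\in\{0,1\}$ indicate that the $k$ identical hinge losses at trial $s$ are positive. If $a_s\ne a^\circ(\theta_s)$, then $|b(\theta_s)-1|\le2\|f_s-f^\circ\|$. Since $f_s$ is independent of $\theta_s$, Eq. (14) gives

$$\mathbb E|a_s-a^\circ(\theta_s)|\lesssim\Delta_s.\tag{16}$$

*Initial error and variance.* The inner product with $(|x|^2-\rho^2)e^{-|x|^2/2}$ reads off the positive mass, up to a constant factor. That mass is $G\sum_s\omega_{s,t}a_s$ at $f_t$ and $Gq$ at $f^\circ$. By Eq. (16), the variable $Y_t=\sum_s\omega_{s,t}a^\circ(\theta_s)-q$ therefore satisfies $\mathbb E|Y_t|\lesssim\Gamma_t$.

With $z=(1-\eta)^{2(t-1)}$, we have

$$\mathbb EY_t^2=q^2z+q(1-q)\frac{\eta(1-z)}{2-\eta}\gtrsim z+\eta.$$

As $Y_t$ is a constant plus a weighted sum of independent centered Bernoulli($q$) variables, $\mathbb EY_t^4\lesssim(\mathbb EY_t^2)^2$. Hölder's inequality then gives $(\mathbb E|Y_t|)^2\gtrsim\mathbb EY_t^2$. By Eq. (15), under either policy,

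$$\mathbb ER_T\gtrsim\min\{T,1/\eta\}+\eta T\gtrsim\sqrt T.\tag{17}$$

*Bias.* Let $u_{s,t}$ be the barycenter on the unit sphere's scale, at the start of trial $t$, of a unit mass placed on $x_s$ in step 1 of trial $s$. Orthogonal invariance gives $\mathbb E[u_{s,t}\mid\theta_s]=\lambda_{s,t}\theta_s$ for a scalar $\lambda_{s,t}$.

The inner product with $x^{(1)}(1-|x|^2)e^{-|x|^2/2}$ equals, up to a nonzero constant factor, $\sum_s\omega_{s,t}a_su_{s,t}^{(1)}$ at $f_t$ and $\chi$ at $f^\circ$. Replace $a_s$ by $a^\circ(\theta_s)$ using Eq. (16), and take expectations. Since $\mathbb E[a^\circ(\theta_s)u_{s,t}^{(1)}]=\lambda_{s,t}\chi$, we obtain

$$\Gamma_t\gtrsim1-\sum_{s<t}\omega_{s,t}\lambda_{s,t}.\tag{18}$$

*Case I: RS.* The point $x_s$ is rejected with probability $s/(N+s)$. In that event, every later buffer consists of $N$ independent uniform points that are independent of $\theta_s$, and $u_{s,t}$ lies in their convex hull. Thus

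$$\lambda_{s,t}\le1-(1-\lambda_N)\frac s{N+s}.$$

Sum Eq. (18) over $t$. Using $\sum_t\omega_{s,t}\le1$ and $T\ge N$, we get

$$\sum_{t\le T}\Gamma_t\gtrsim(1-\lambda_N)\sum_{s\le T}\frac s{N+s}\gtrsim TN^{-2/d}.$$

Eq. (15) and the Cauchy–Schwarz inequality give $\mathbb ER_T\gtrsim TN^{-4/d}$. With Eq. (17), this proves (a).

*Case II: FIFO.* Apply Lemma 3(a) to the buffer at the end of trial $s$. It gives $\lambda_{s,t}\le w^{\lfloor(t-1-s)/N\rfloor}$. If $\eta\le1/N$, Eq. (18) yields

$$\Gamma_t\gtrsim\sum_{a=0}^\infty\eta(1-\eta)^a\big(1-w^{\lfloor a/N\rfloor}\big)\ge\tfrac18\big(1-w^{\lfloor1/(\eta N)\rfloor}\big)\gtrsim\min\{1,(\eta\tau)^{-1}\}.$$

Eqs. (15) and (17) now give Eq. (10). If instead $\eta>1/N$ and $d\le4$, then $(\eta\tau)^{-2}\le N^{-4/d}\le\eta$, so Eq. (17) alone suffices. This proves (b). □

**Remarks.**

1. *The original implementation.* The pseudocode of Hu et al. (2015) selects the $k$ nearest violators, whereas their equations select the violators among the $k$ nearest. The two agree on both of our streams. Their pseudocode also starts with empty buffers. On Stream I the updates are linear, so the mass deposited before both buffers fill decays geometrically. Eqs. (11) and (12) therefore still give $\liminf_T\mathbb ER_T/T\gtrsim\eta+\min\{1,(\eta\tau)^{-2}\}$ for that start.

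2. *Choice of policy.* The exponents $4/d$ and $2(d+2)/(3d)$ coincide at $d=4$. In the worst case under (A) and (B), RS has the better dependence on the budget for $d<4$, and FIFO for $d>4$.

3. *The restriction on rules is necessary.* Run FIFO on Stream I, but project each class's part of the decision function onto the span of its survivors, following the idea of the Projectron (Orabona, Keshet, and Caputo 2009). This may change signs. With $\eta=T^{-1/2}$, a budget $N=O(\log^{d+1}T)$ then gives regret $O(\sqrt T)$.

   To see this, let $n=\lceil\log T\rceil$. For a large enough constant in the budget, all buffers are $1/(2n)$-nets with probability at least $1-1/T$. By the Taylor expansion of $\kappa$, a unit $g\in\mathcal H$ is within $\delta=(\sum_{j>n}2^j/j!)^{1/2}=O(T^{-2})$ of a polynomial of degree at most $n$ on each sphere. By Bernstein's inequality on great circles, the supremum of that polynomial is at most twice its maximum modulus on the net. So a unit $g$ vanishing on a buffer is at most $3\delta$ on that sphere, and each projection moves each $\phi(x)$ of its class by at most $3\delta$. Projections are nonexpansive, so $\|f_t\|\le2C$, and $f_t$ stays within $O(1/T)$ of the solution of Eq. (1) with $e_t=0$. The proof of Lemma 1 applies to that solution.

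4. *What remains open.* The upper bounds are for the two new rules. We do not know whether FIFO++ or RS++ attains them. For FIFO with $k>1$, $d>4$ and $\eta>1/N$, we prove only Eq. (17). All results concern the regret of the regularized surrogate rather than the AUC itself.

# Pseudocodes

The following procedures replace **UpdateBuffer** in KOIL. Here $a_i$ denotes the mass of $x_i$.

**Algorithm 1** Split$(x,a,S)$

1. Find the probability vector $\nu$ on $S$ that minimizes $\sum_{i,j}\nu_i\nu_j\kappa(x_i,x_j)-2\sum_i\nu_i\kappa(x_i,x)$, breaking ties by least norm.
2. For each $x_i\in S$, set $a_i\leftarrow a_i+a\nu_i$.

**Algorithm 2** UpdateBuffer with FIFO and draining

1. Append the new point with its mass, and list the points as $x_1,\dots,x_{N+1}$ from oldest to newest.
2. Set $L=\lfloor N/3\rfloor$ and $S=\{x_{2L+1},\dots,x_{N+1}\}$.
3. For $\ell=1,\dots,L$, call Split$(x_\ell,a_\ell/\ell,S)$ and set $a_\ell\leftarrow(1-1/\ell)a_\ell$.
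4. Delete $x_1$.

**Algorithm 3** UpdateBuffer with RS and splitting

1. Append the new point with its mass, and choose the point $x_r$ to remove by reservoir sampling.
2. Call Split$(x_r,a_r,S)$, where $S$ consists of the other $N$ points.
3. Delete $x_r$.
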